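# Down to the Statistical Limit: Non-Convex Stochastic Optimization with Heavy-Tailed Noise at the Rate of Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $T$ samples can locate a stationary point of $F(x)=\mathbb E[f(x,\Xi)]$ on $\mathbb R^d$, when each $f(\cdot,\Xi)$ is smooth and the gradient noise has only a bounded $p$th moment, $p\in(1,2]$. Liu, Zhang and Zhou (2023) proved the high-probability rate $O(\log(T/\delta)T^{-\frac{p-1}{2p-1}})$. Later work raised the exponent to $\min\{\frac{p-1}{p},\frac{2p-2}{5p-4}\}$. This never exceeds $1/3$, and for $p>4/3$ it falls short of the exponent $\frac{p-1}{p}$ at which a single gradient can be estimated.

Under the assumptions of Liu et al., we give a polynomial-time algorithm that reuses samples and attains
$$\widetilde O\Big(T^{-\frac{p-1}{p}}+T^{-\frac13}\min\{1,d/T\}^{\frac{p-1}{3p}}\Big).$$
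If $p<2$ and $d\le T^b$ for some $b<\frac{2-p}{p-1}$, its error for large $T$ is $O(\sigma(\log(2/\delta)/T)^{\frac{p-1}{p}})$, where $\sigma$ is the noise level. This is minimax optimal up to an absolute constant. The same error is reached in one pass and in any dimension when the descent paths of $F$ are short. This covers every semialgebraic or infinitely differentiable objective with a bounded initial sublevel set.

**Keywords:** heavy-tailed noise, stationary points, variance reduction, sample reuse

## 1 Introduction

Let $F(x)=\mathbb E_{\Xi\sim\mathcal D}[f(x,\Xi)]$ be smooth and possibly non-convex. We are given $T$ independent samples from $\mathcal D$ and want a point where $\|\nabla F\|$ is small. Suppose the gradient noise has only a bounded $p$th moment. If each sample supplies one gradient and nothing more is assumed, the optimal rate is $T^{-\frac{p-1}{3p-2}}$ (Zhang et al., 2020).

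Liu, Zhang and Zhou (2023) showed that smoothness of the individual sample functions allows a faster rate. Their main theorem gives $O(\log(T/\delta)T^{-\frac{p-1}{2p-1}})$ with high probability. Fradin et al. (2026) and Jiang (2026) improved the exponent, in expectation, to $\min\{\frac{p-1}{p},\frac{2p-2}{5p-4}\}$.

The natural benchmark is $T^{-\frac{p-1}{p}}$, the error of estimating the gradient at one fixed point. The results above reach it only for $p\le4/3$. Estimating the gradient uniformly over a net gives the right exponent, but loses a factor of about $(d\log T)^{\frac{p-1}{p}}$. This raises a first question.

> *Q1: Under the assumptions of Liu et al., can $T$ samples give the rate $T^{-\frac{p-1}{p}}$ without a factor that grows with the dimension?*

Our answer to Q1 stores samples and restricts how fast $d$ may grow with $T$. It is natural to ask when both can be avoided.

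> *Q2: Is there a mild condition on $F$ under which one pass over the samples gives this rate in every dimension?*

### 1.1 Our Contributions

One algorithm, with two parameter settings, addresses both questions.

For Q1, Theorem 2 gives the rate displayed in the abstract with no additional assumption. When $p>3/2$, it is polynomially faster than $T^{-1/3}$ whenever $d\le T^{1-c}$ for a fixed $c>0$. It reaches the benchmark, up to logarithms, for $d\le T^{\frac{2-p}{p-1}}$. For $p<2$ and $d$ polynomially below this threshold, Theorem 3 removes every factor of $\log T$. The resulting bound is optimal in $T$, $\sigma$ and $\delta$ by Proposition 5.

For Q2, we replace the initial function gap by a *descent length*. When this length grows slowly with the accuracy, Theorem 3 gives the same optimal error in one pass. Proposition 4 verifies the condition for several large classes of objectives.

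The table lists the exponent $r$ in the rate $T^{-r}$.

| Result | Additional condition | Exponent $r$ | Value at $p=7/4$ |
|---|---|---|---|
| Liu et al. (2023) | none | $\frac{p-1}{2p-1}$ | $0.300$ |
| Fradin et al. (2026), Jiang (2026) | none | $\min\{\frac{p-1}{p},\frac{2p-2}{5p-4}\}$ | $0.316$ |
| This paper, with reuse | $d\le T^b$, $b\in[0,1]$ | $\min\{\frac{p-1}{p},\frac13+\frac{(1-b)(p-1)}{3p}\}$ | $0.429$ if $b\le\frac13$ |
| This paper, one pass | bounded descent length | $\frac{p-1}{p}$ | $0.429$ |

Throughout, $T$ counts samples. Reuse takes more than $T$ gradient evaluations, and we bound their number separately. For $d\le\sqrt T$, the number needed for a given accuracy is no larger than in the works above, up to logarithms.

### 1.2 Related Work

**Variance reduction with heavy tails.** The rates of Fradin et al. (2026) and Jiang (2026) need only averaged smoothness, and both papers prove matching lower bounds for that class. Those bounds count gradient evaluations in high dimension, so they do not conflict with our results. In a related model with reusable samples, Chen et al. (2026) prove that nearly $\epsilon^{-3}$ derivative evaluations are necessary. Our dyadic estimator follows the nested and tree-based estimators of Zhou, Xu and Gu (2018) and Arora et al. (2023).

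**Dimension-dependent rates.** For light tails, uniform convergence of gradients gives $\widetilde O(\sqrt{d/T})$ (Mei et al., 2018). The warm-start method of Lowy et al. (2024) has statistical error $\widetilde O(d^{1/6}T^{-1/2})$. It assumes Lipschitz losses and a known bounded set containing a near-minimizer, and it searches a net of exponential size. At $p=2$ we obtain that rate with finite variance, no bounded set and polynomial time.

**Adaptive data analysis.** Adding noise to make data reusable is due to Dwork et al. (2015) and Bassily et al. (2016). Gribelyuk et al. (2026) study whether $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice for $k$ bounded scalar queries at accuracy $\alpha$. Our Lemma 7 is a mean-square bound of this shape for vector queries, with a second moment in the statistical term. We prove it in full and claim no priority for the scalar bound. Its reweighting is in the spirit of Hardt and Rothblum (2010). Its proof uses online gradient descent (Zinkevich, 2003) and leave-one-out stability (Bousquet and Elisseeff, 2002).

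**Length of descent paths.** The integral defining the descent length comes from the theory of Łojasiewicz inequalities (Kurdyka, 1998; Bolte et al., 2010). Josz (2023) uses finite length to sharpen the rate of deterministic gradient descent. Fatkhullin et al. (2022) analyze variance reduction under finite variance and a global Kurdyka–Łojasiewicz inequality. Our condition also permits saddle points and suboptimal local minima.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\wedge,\vee$ for minimum and maximum. The norm is Euclidean, and $\operatorname{clip}(y,B)$ projects $y$ onto the centered ball of radius $B$. We set
$$\theta=\frac{p-1}{p}\in(0,\tfrac12].$$
In formal statements, $O(\cdot)$ hides absolute constants. The notation $\widetilde O(\cdot)$ also hides powers of $\log T$ and $\log(2/\delta)$.

**Problem.** Starting from $x_0\in\mathbb R^d$, an algorithm draws at most $T$ independent samples from $\mathcal D$ and evaluates their gradients at points of its choice. We keep the four assumptions of Liu et al. (2023).

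1. **Lower bound:** $F_*=\inf F$ is finite. We put $\Delta=F(x_0)-F_*$.
2. **Unbiasedness:** $\mathbb E\nabla f(x,\Xi)=\nabla F(x)$ for all $x$.
3. **Noise moment:** $\mathbb E\|\nabla f(x,\Xi)-\nabla F(x)\|^p\le\sigma^p$ for all $x$, where $\sigma>0$.
4. **Sample smoothness:** for all $x,y$, almost surely, $\|\nabla f(x,\Xi)-\nabla f(y,\Xi)\|\le L\|x-y\|$.

**Descent length.** Let $\chi(c)=\inf\{\|\nabla F(x)\|:F(x)=c\}$ be the least slope on a level set, with $\inf\emptyset=\infty$. This function is Borel, because $\{\chi<r\}$ is the continuous image of an open set and hence $\sigma$-compact. For $g>0$, define
$$\Lambda(g)=\int_{F_*}^{F(x_0)}\frac{dc}{g\vee\chi(c)}.$$
It bounds the distance that gradient flow travels before the gradient norm drops to $g$. Our results are stated in terms of numbers $A>0$ and $a\in[0,1]$ satisfying
$$\Lambda(g)\le Ag^{-a}\qquad\text{for all }g>0.\tag{1}$$
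**Condition (1) always holds with $a=1$ and any $A\ge\Delta$.** It is an additional assumption only when $a<1$.

We also use the following standard estimate, proved in Appendix A.

**Fact 1.** *At a fixed point $x$, the average $v$ of $N$ independent sample gradients satisfies $\mathbb E\|v-\nabla F(x)\|\le3\sigma N^{-\theta}$.*

## 3 Algorithms and Results

We describe the algorithm in Section 3.1 and give its general rate in Section 3.2. Section 3.3 identifies when it is optimal up to an absolute constant.

### 3.1 Reusing the Clipped Part of Each Gradient Difference

The algorithm splits each gradient difference into a clipped part and a remainder. The clipped part is bounded, so stored samples can estimate it many times. The remainder has a small first moment, so few new samples are needed for it.

The clipped parts are sent to Algorithm 1. A *query* is a function $h$ from samples to $\mathbb R^d$ with $\|h\|\le B$. The answer should approximate $\int h\,d\mathcal D$.

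---

**Algorithm 1: Reweighted Mean Tracker**

**Input:** $B>0$ and integers $m\ge2$, $1\le M\le m$.

Set $I=\lceil\log_2m\rceil$, $Q=\lceil m/M\rceil$, $\tau_i=2^{i+4}B\sqrt{I/m}$ and $\gamma_i=1/(m\tau_i^2)$.

For each $i\in[I]$, draw a pool $X_{i,1},\dots,X_{i,m}$ and set its weights $w_{i,k}$ to $1$.

For each of at most $M$ queries $h$, perform $Q$ rounds of the following steps.

1. For $i\in[I]$, set $y_i=\frac1m\sum_kw_{i,k}h(X_{i,k})$ and $\tilde y_i=y_i+\tau_iZ_i$, with a new $Z_i\sim\mathcal N(0,\mathrm{Id})$.
2. Set $\tilde y_{I+1}=h(X)$ for a new sample $X$.
3. For all $i,k$, replace $w_{i,k}$ by the projection onto $[0,2]$ of $w_{i,k}-\gamma_i\langle\tilde y_i-\tilde y_{i+1},h(X_{i,k})\rangle$.

Answer with the average of the $Q$ values of $\tilde y_1$. The weights carry over to the next query.

---

The first pool receives little noise, so later queries can overfit it. Each pool therefore adjusts its weights to agree with the next pool, which is noisier and less overfitted. The last pool is compared with new samples.

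We now set the parameters of the main algorithm. For $\delta\in(0,1)$, let
$$k_\delta=\lceil\log(2/\delta)\rceil,\qquad N=\Big\lfloor\frac{T}{C_0k_\delta}\Big\rfloor,\qquad \ell=\log_2N,\qquad n=\lceil N/\ell^2\rceil.$$
Here $C_0$ is the absolute constant from Lemma 9, and we assume $N\ge2$. A parameter $D\in[d,\infty]$ determines an effective noise level and a clipping level:
$$\bar\sigma=\sigma\Big(1\wedge\frac Dn\Big)^\theta,\qquad \lambda=\begin{cases}4\sigma(n/D)^{1/p},&D<n,\\0,&D\ge n.\end{cases}$$
The other inputs are $\epsilon>0$ and an integer $K\ge1$. We call $(D,\epsilon,K)$ *admissible* if
$$K\le\lceil n(1\wedge\epsilon/\bar\sigma)\rceil,\qquad\text{and}\qquad \epsilon\ge\bar\sigma/\sqrt D\ \text{ when }D<n.\tag{2}$$

The *scale* of an integer $t\ge1$ is the largest $j$ such that $2^j$ divides $t$. Let $K_j$ count the integers of scale $j$ in $[K-1]$. For each $j$ with $K_j\ge1$, put
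$$G_j=2^{j+1}\epsilon,\qquad B_j=\lambda\wedge G_j,\qquad V_j=4\sigma G_j\wedge16n\epsilon^2,\qquad n_j=\lceil G_j\bar\sigma/\epsilon^2\rceil,$$
$$m_j=\Big\lceil\frac n{K_j}+\frac{V_j}{\epsilon^2}+\frac{dK_jB_j^2}{n\epsilon^2}\Big\rceil,\qquad M_j=\Big\lceil\frac{K_jm_j}{n}\Big\rceil.$$
Scale $j$ has its own tracker with inputs $(B_j,m_j,M_j)$. It is replaced by an independent tracker after every $M_j$ queries. If $\lambda=0$, no trackers are created and their answers are read as zero.

---

**Algorithm 2: Dyadic Normalized SGD with Clipping and Reuse**

**Input:** $x_0$ and an admissible triple $(D,\epsilon,K)$. Set $\eta=\epsilon/L$.

**One run.** Let $v_0$ be the average of $N$ new sample gradients at $x_0$. For $t=1,\dots,K$:

1. Set $x_t=x_{t-1}-\eta v_{t-1}/\|v_{t-1}\|$, using a fixed unit direction if $v_{t-1}=0$. If $t=K$, stop.
2. Let $j$ be the scale of $t$, let $t'=t-2^j$, and draw a new sample $\Xi_t$. Define
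$$\Gamma_t(\xi)=\nabla f(x_t,\xi)-\nabla f(x_{t'},\xi),\qquad Y_t(\xi)=\Gamma_t(\xi)-\Gamma_t(\Xi_t),\qquad h_t=\operatorname{clip}(Y_t,B_j).$$
3. Let $\hat h_t$ be the answer of the scale-$j$ tracker to $h_t$. Let $\hat r_t$ be the average of $Y_t-h_t$ over $n_j$ new samples.
4. Set $v_t=v_{t'}+\Gamma_t(\Xi_t)+\hat h_t+\hat r_t$.

The run returns a uniformly random point among $x_0,\dots,x_{K-1}$.

**Selection.** Perform $k_\delta$ independent runs. Draw $16k_\delta+1$ new batches of $N$ samples. Score each returned point by the median norm of its batch-average gradients. Output a point $\hat x$ with the least score.

---

The selection is the two-phase procedure of Ghadimi and Lan (2013), with a median to handle heavy tails.

### 3.2 A Faster Rate under the Original Assumptions

**Theorem 2.** *Suppose Assumptions 1–4 hold, and let $(A,a)$ satisfy (1). For any $D\in[d,\infty]$, run Algorithm 2 with*
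$$\epsilon=\frac{\sigma}{n^\theta}\vee\Big(\frac{16LA}{n}\Big)^{\frac1{1+a}}\vee\Big(\frac{16LA\bar\sigma}{n}\Big)^{\frac1{2+a}},\qquad K=\Big\lceil\frac{16LA}{\epsilon^{1+a}}\Big\rceil.$$
*It uses at most $T$ samples, and with probability at least $1-\delta$,*
$$\|\nabla F(\hat x)\|=O(\ell^2\epsilon)=O\left(\ell^4\left[\frac{\sigma}{N^\theta}+\Big(\frac{LA}{N}\Big)^{\frac1{1+a}}+\Big(\frac{LA\sigma}{N}\Big(1\wedge\frac DN\Big)^\theta\Big)^{\frac1{2+a}}\right]\right).$$
*In particular, Assumptions 1–4 alone give*
$$\|\nabla F(\hat x)\|=\widetilde O\left(\frac{\sigma}{T^{\frac{p-1}{p}}}+\sqrt{\frac{L\Delta}{T}}+\Big(\frac{L\Delta\sigma}{T}\Big)^{\frac13}\Big(1\wedge\frac dT\Big)^{\frac{p-1}{3p}}\right).\tag{3}$$

As $\sigma\to0$, the bound (3) tends to the deterministic rate $\widetilde O(\sqrt{L\Delta/T})$. The bound of Liu et al. does not have this property. Ours also concerns a single output point, whereas theirs concerns an average over the iterates.

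For the remaining comparisons, treat $L,\Delta,\sigma$ as constants. The last term of (3) is at most the first when $d\le T^{\frac{2-p}{p-1}}$.

By Lemma 9, the choice leading to (3) uses $\widetilde O(T+\epsilon^{-3}+d\epsilon^{-4}/T)$ gradient evaluations. For $d\le\sqrt T$, this is
$$\widetilde O\big(\epsilon^{-3}+\epsilon^{-\frac p{p-1}}\big).$$
The corresponding bound of Fradin et al. (2026) and Jiang (2026) is $O(\epsilon^{-2-\frac{p}{2(p-1)}}+\epsilon^{-\frac p{p-1}})$. Thus the saving in samples costs no additional evaluations in this range, up to logarithms.

### 3.3 Reaching the Statistical Limit

The logarithms in Theorem 2 come from tracking the gradient along the path. For $p<2$, the tracking error can be made smaller than the error of $v_0$.

**Theorem 3.** *Suppose Assumptions 1–4 and (1) hold with $p<2$. Let $b\in(0,1]$ satisfy*
$$a+b<\frac1{p-1}.$$
*If $b<1$, assume $d\le N^b$ and take $D=N^b$. If $b=1$, let $d$ be arbitrary and take $D=\infty$. Set*
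$$\epsilon=\sigma N^{-\theta}\ell^{-2},\qquad K=\lceil n(1\wedge\epsilon/\bar\sigma)\rceil.$$
*There is an $N_0$, depending only on $p,a,b$ and $LA/\sigma^{1+a}$, such that the following holds for $N\ge N_0$. Algorithm 2 uses at most $T$ samples, and with probability at least $1-\delta$,*
$$\|\nabla F(\hat x)\|\le C\sigma\Big(\frac{\log(2/\delta)}{T}\Big)^{\frac{p-1}{p}},$$
*where $C$ is an absolute constant.*

These parameter choices use neither $\Delta$ nor $A$. The case $a=1$ answers Q1 for $b<\frac{2-p}{p-1}$, with no condition on $F$.

The case $b=1$ answers Q2 for $a<\frac{2-p}{p-1}$, with no condition on $d$. No pools are stored in this case. Each sample is evaluated at most twice, except that the selection samples are evaluated at $k_\delta$ points.

The next result gives classes of objectives with small $a$.

**Proposition 4.** *Let $F$ be $L$-smooth, with $\{F\le F(x_0)\}$ bounded.*

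1. *If $F$ is real analytic, or definable in an o-minimal structure (for example, semialgebraic), then (1) holds with $a=0$ and some finite $A$.*
2. *If $F$ is $C^q$ with $q>d$, then (1) holds for every $a\in(\frac{d-1}{q-1},1]$ and some finite $A$.*
3. *If $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then for almost every $\beta\in\mathbb R^d$, the function $F+\langle\beta,\cdot\rangle$ satisfies (1) with $a=0$ and some finite $A$.*

Here $A$ depends on $F$ and may be large. In Theorem 3 it affects only the threshold $N_0$.

Finally, the usual two-point argument for heavy-tailed means (see Devroye et al., 2016) shows that Theorem 3 cannot be improved.

**Proposition 5.** *Let $\delta\le1/8$ and $T\ge\log(1/\delta)$. For any $d,L,\sigma$ and any estimator that sees $T$ entire sample functions, there is a quadratic problem satisfying Assumptions 1–4 on which, with probability at least $2\delta$,*
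$$\|\nabla F(\hat x)\|\ge\frac\sigma6\Big(\frac{\log(2/\delta)}{T}\Big)^{\frac{p-1}{p}}.$$
*For any fixed $(A,a)$, this problem satisfies (1) once $T/\log(2/\delta)$ is large enough.*

## 4 Theoretical Analysis

We state the main lemmas and then prove Theorem 2. The proofs of Lemmas 6–9 are in Appendix B. The results of Section 3.3 are proved in Appendix C.

The choice of clipping level can be understood from the cost of tracking the gradient along a path of length $R$. The remainders have first moment about $\sigma^p\lambda^{1-p}$, and contribute squared error about $LR\sigma^p\lambda^{1-p}/n$. Reusing samples for the clipped parts adds about $LR\lambda d/n^2$. Our choice of $\lambda$ balances these terms, which replaces $\sigma$ by $\sigma(d/n)^\theta$. The descent length then determines how large $R$ must be.

The first lemma makes the last point precise. Its proof uses a reparametrization of $F$ as the potential.

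**Lemma 6.** *For every run and every $g>0$,*
$$\frac1K\sum_{t=0}^{K-1}\mathbf 1\{\|\nabla F(x_t)\|>2g\}\le\frac{2\Lambda(g)}{K\eta}+\frac6{gK}\sum_{t=0}^{K-1}\big(\|v_t-\nabla F(x_t)\|+\epsilon\big).$$

Next we analyze the tracker. Its queries may depend on its earlier answers and on a random seed independent of its samples and Gaussian vectors.

**Lemma 7.** *Suppose the queries $h^{(1)},\dots,h^{(M)}$ are bounded by $B$. Suppose also that $\mathbb E\|h^{(t)}(X')\|^2\le V$ for each $t$, where $X'\sim\mathcal D$ is independent of the whole interaction. Then the answers satisfy*
$$\left(\frac1M\sum_{t=1}^M\mathbb E\Big\|\hat h^{(t)}-\int h^{(t)}d\mathcal D\Big\|^2\right)^{1/2}\le47I\sqrt{\frac Vm}+\frac{79B\sqrt{IdM}}{m}.$$

The first term involves $V$ instead of $B^2$. This matters under heavy tails, where the clipping level is far above the typical size of a query.

Applying Lemma 7 at every scale bounds the error of the gradient estimates.

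**Lemma 8.** *For admissible parameters, each run satisfies*
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|v_t-\nabla F(x_t)\|\le3\sigma N^{-\theta}+O(\ell^2\epsilon).$$

**Lemma 9.** *There is an absolute constant $C_0$ such that, for admissible parameters, Algorithm 2 draws at most $C_0k_\delta N\le T$ samples. Its number of gradient evaluations is $O(k_\delta T)$ if $D\ge n$, and otherwise*
$$O\Big(k_\delta T+k_\delta\ell^2\Big(\frac{K\sigma}{\epsilon}+\frac{K^2d}{n}\Big)\Big).$$
*The remaining work is polynomial in $T$ and $d$.*

These estimates give a guarantee common to both theorems.

**Lemma 10.** *There is an absolute constant $C_1\ge24$ with the following property. If the parameters are admissible and*
$$g\ge C_1(\sigma N^{-\theta}+\ell^2\epsilon),\qquad K\epsilon\ge16L\Lambda(g),$$
*then $\|\nabla F(\hat x)\|\le3g$ with probability at least $1-\delta$.*

**Proof.** The first term on the right of Lemma 6 is at most $1/8$. By Lemma 8, the second has expectation at most $1/8$ if $C_1$ is large enough. A run therefore returns a point with gradient norm above $2g$ with probability at most $1/4$. All runs do so with probability at most $4^{-k_\delta}\le\delta/2$.

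Condition on the returned points. By Fact 1 and Markov's inequality, a batch estimates the gradient at a given point within $12\sigma N^{-\theta}$ with probability at least $3/4$. By Hoeffding's inequality, that point's score differs from its gradient norm by more than this amount with probability at most $e^{-2k_\delta}$. A union bound over the points gives failure probability at most $k_\delta e^{-2k_\delta}\le\delta/2$.

Outside these two failure events, $\|\nabla F(\hat x)\|\le2g+24\sigma N^{-\theta}\le3g$. ∎

**Proof of Theorem 2.** The definition of $\epsilon$ gives
$$16LA\epsilon^{-1-a}\le n(1\wedge\epsilon/\bar\sigma).$$
When $D<n$, it also gives $\bar\sigma/\sqrt D=\sigma n^{-\theta}D^{\theta-1/2}\le\epsilon$. Thus the parameters are admissible, and Lemma 9 bounds the number of samples.

Take $g=2C_1\ell^2\epsilon$. The first condition of Lemma 10 holds because $\sigma N^{-\theta}\le\sigma n^{-\theta}\le\epsilon$. Since $g\ge\epsilon$, condition (1) gives
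$$16L\Lambda(g)\le16LA\epsilon^{-a}\le K\epsilon.$$
Lemma 10 now yields $\|\nabla F(\hat x)\|\le6C_1\ell^2\epsilon$. The second form of the bound follows from $n\ge N/\ell^2$.

For (3), take $D=d$, $a=1$ and $A=\Delta$. If $\Delta=0$, the initial point is already stationary. ∎

## 5 Open Questions

We have no matching lower bound when the last term of (3) dominates. In particular, we do not know whether the factor $d^{1/6}$ at $p=2$ is necessary. When $p=2$, $d\ge T$ and only $a=1$ is available, our bound does not improve on Liu et al. (2023).

Our argument uses almost sure smoothness to bound the gradient differences. It would be useful to know how much of the gain survives under averaged smoothness. The algorithm also takes $p$, $\sigma$ and $L$ as inputs, and we leave adaptation to them open.

## Appendix A. Technical Tools

**Proof of Fact 1.** Split each noise vector according to whether its norm exceeds $u=\sigma N^{1/p}$, and center both parts. The average of the small parts has root mean square at most $\sqrt{\sigma^pu^{2-p}/N}=\sigma N^{-\theta}$. The average of the large parts has expected norm at most $2\sigma^pu^{1-p}=2\sigma N^{-\theta}$. ∎

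The next two published results are used only in Proposition 4.

**Lemma 11 (Łojasiewicz, 1963; Kurdyka, 1998).** *Let $F$ be real analytic, or $C^1$ and definable in an o-minimal structure. Every point $z$ has a neighborhood $\mathcal U$, a number $\rho>0$ and an integrable function $\psi:(0,\rho)\to(0,\infty)$ such that $|F-F(z)|<\rho$ on $\mathcal U$, and*
$$\psi(|F(x)-F(z)|)\,\|\nabla F(x)\|\ge1\qquad\text{for }x\in\mathcal U\text{ with }F(x)\ne F(z).$$

This two-sided form follows by applying the usual inequality to $F-F(z)$ and to $F(z)-F$, and adding the derivatives of the two desingularizing functions.

**Lemma 12 (Yomdin, 1983).** *Let $F$ be $C^q$ near a closed ball $\mathcal B\subset\mathbb R^d$. There is a constant $C_F$ such that, for all $r,\rho\in(0,1]$, the set $\{F(x):x\in\mathcal B,\ \|\nabla F(x)\|\le r\}$ can be covered by at most*
$$C_F\big(\rho^{-d/q}+r\rho^{-1-(d-1)/q}\big)$$
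*intervals of length $\rho$.*

## Appendix B. Missing Proofs in Section 4

### B.1 Proof of Lemma 6

Let $\Psi(c)=\int_{F_*}^c du/(g\vee\chi(u))$ for $c\ge F_*$. This function is nonnegative, nondecreasing and $(1/g)$-Lipschitz, and $\Psi(F(x_0))=\Lambda(g)$.

Fix $t$ and put $e_t=\|v_t-\nabla F(x_t)\|+\epsilon$. Let $x(r)$, $r\in[0,\eta]$, traverse the segment from $x_t$ to $x_{t+1}$ at unit speed, and set $\varphi(r)=F(x(r))$. Since $F$ is $L$-smooth and $L\eta=\epsilon$, we have $\|\nabla F(x(r))-v_t\|\le e_t$. Hence
$$\varphi'(r)\le-\|v_t\|+e_t\le-\|\nabla F(x(r))\|+2e_t.$$
The first inequality shows that the step increases $\Psi\circ F$ by at most $\eta e_t/g$.

Now suppose $\|\nabla F(x_t)\|>2g$ and $e_t\le g/4$. Then $\|\nabla F(x(r))\|\ge g$ along the segment, so
$$\varphi'(r)\le-\tfrac12\|\nabla F(x(r))\|\le-\tfrac12\big(g\vee\chi(\varphi(r))\big).$$
Substituting $u=\varphi(r)$ in the integral shows that $\Psi\circ F$ decreases by at least $\eta/2$.

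If instead $e_t>g/4$, then $\eta/2\le2\eta e_t/g$. In all cases, therefore,
$$\Psi(F(x_{t+1}))-\Psi(F(x_t))\le-\frac\eta2\mathbf 1\{\|\nabla F(x_t)\|>2g\}+\frac{3\eta e_t}{g}.$$
Sum over $t=0,\dots,K-1$ and use $\Psi\ge0$. ∎

### B.2 Proof of Lemma 7

Number the rounds by $s\in[R]$, where $R=MQ\in[m,2m]$. Let $h_s$ be the query in round $s$, let $\mu_s=\int h_s\,d\mathcal D$, and set $y_{I+1,s}=\mu_s$. Stack the rounds into vectors of $\mathbb R^{Rd}$:
$$y_i=(y_{i,s})_s,\qquad \mu=(\mu_s)_s,\qquad H(\xi)=(h_s(\xi))_s.$$
Let $\mathcal F_s$ be generated by the seed, all pools, $X'$, and the new randomness of rounds $1,\dots,s$. Put $U=V+B^2/m^2$.

Fix a pool $i$ and abbreviate $\tau=\tau_i$, $\gamma=\gamma_i$, $X_k=X_{i,k}$. Note that $\gamma B^2\le1/(1024I)$. Writing $\|\cdot\|_{L^2}$ for root mean square, we will prove
$$\|y_i-\mu\|_{L^2}\le\|y_{i+1}-\mu\|_{L^2}+47\sqrt U.\tag{4}$$

**Step 1: replacing one sample.** Fix $k$. Let $\Omega$ consist of the seed and all samples of the tracker except $X_k$, including the single samples of every round. Let $\Pi=(\tilde y_{i',s})_{i'\le I,\,s\le R}$.

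The query $h_s$ is determined by $\Omega$ and the part of $\Pi$ before round $s$. The same information determines a function $W_s$, with values in $[0,2]$, such that the current weight of $X_k$ is $W_s(X_k)$.

Given $\Omega$ and $X_k=x$, the transcript $\Pi$ has a positive density $\pi_x$, which is a product of Gaussian conditional densities. Only the factors for pool $i$ depend on $x$. Therefore
$$J:=\frac{\pi_{X'}(\Pi)}{\pi_{X_k}(\Pi)}=\exp\Big(\sum_s\big[\langle\alpha_s,Z_{i,s}\rangle-\tfrac12\|\alpha_s\|^2\big]\Big),$$
where
$$\alpha_s=\frac{W_s(X')h_s(X')-W_s(X_k)h_s(X_k)}{m\tau}$$
is $\mathcal F_{s-1}$-measurable. Writing expectations as integrals and exchanging the two sample variables gives, for bounded measurable $\psi$,
$$\mathbb E[J\,\psi(\Omega,\Pi,X_k,X')]=\mathbb E[\psi(\Omega,\Pi,X',X_k)].\tag{5}$$

We have $\sum_s\|\alpha_s\|^2\le16RB^2\gamma/m\le1/(32I)$. The Gaussian exponential martingale then gives $\mathbb EJ^r\le\exp(r(r-1)/(64I))$ for $r\ge1$. Consequently,
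$$\mathbb E(J-2)_+\le2^{-6I}\,\mathbb EJ^{6I+1}\le2^{-6I}e^{42I/64}\le m^{-3}.\tag{6}$$
By (5) and (6),
$$\mathbb E\|h_s(X_k)\|^2=\mathbb E[J\|h_s(X')\|^2]\le2V+B^2/m^3\le2U.\tag{7}$$

For $x>0$ we have $((x\wedge2)-1)^2\le4(x-1-\log x)$. For $x\le2$ this follows from $x-1-\log x=\int_1^x\frac{u-1}{u}du$, and for $x>2$ by monotonicity. Since $\mathbb EJ=1$, it follows that
$$\mathbb E((J\wedge2)-1)^2\le2\sum_s\mathbb E\|\alpha_s\|^2\le2R\cdot\frac{8\gamma(U+2U)}{m}\le96\gamma U.\tag{8}$$

**Step 2: good weights exist.** For $w\in[0,2]^m$, define
$$y(w)=\frac1m\sum_kw_kH(X_k),\qquad P(w)=\frac1{2\gamma m}\sum_k(w_k-1)^2.$$
Let $w^*$ minimize $\frac12\|y(w)-\mu\|^2+P(w)$, and call the minimum $\Phi$. We claim that
$$\mathbb E\Phi\le90U.\tag{9}$$

Write $\frac12\|z\|^2=\max_u\{\langle u,z\rangle-\frac12\|u\|^2\}$ and apply the minimax theorem. This gives
$$\Phi=\max_u\Big\{\frac1m\sum_k\phi_k(u)-\frac12\|u\|^2\Big\},\qquad \phi_k(u)=\min_{w\in[0,2]}\Big\{\langle u,wH(X_k)-\mu\rangle+\frac{(w-1)^2}{2\gamma}\Big\}.$$
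Each $\phi_k$ is concave and Lipschitz with constant $\kappa_k=2\|H(X_k)\|+\|\mu\|\le3B\sqrt R$.

Let $u^*$ be the maximizer, and let $u^k$ be the maximizer after deleting the term $\phi_k/m$. Adding the two strong concavity inequalities yields
$$\|u^*-u^k\|^2\le\frac{\phi_k(u^*)-\phi_k(u^k)}{m}.$$
Thus $\|u^*-u^k\|\le\kappa_k/m$, and
$$\Phi\le\frac1m\sum_k\phi_k(u^*)\le\frac1m\sum_k\Big(\phi_k(u^k)+\frac{\kappa_k^2}{m}\Big).$$
By (7) and Jensen's inequality, $\mathbb E\kappa_k^2/m\le18RU/m\le36U$.

The vector $u^k$ is a function of the pair $(\Omega,\Pi)$ from Step 1. Its optimality condition gives $\|u^k\|\le3B\sqrt R$. By (5) and the independence of $X'$,
$$\mathbb E[J\langle u^k,H(X_k)\rangle]=\mathbb E\langle u^k,H(X')\rangle=\mathbb E\langle u^k,\mu\rangle.$$
Choose $w=J\wedge2$ in the minimum defining $\phi_k(u^k)$. Equations (6) and (8) give
$$\mathbb E\phi_k(u^k)\le3B^2R\,\mathbb E(J-2)_++48U\le54U.$$
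This proves (9).

**Step 3: the updates compete with these weights.** Put $y^*=y(w^*)$ and write
$$r_s=\tilde y_{i,s}-\tilde y_{i+1,s}=(y_{i,s}-y_{i+1,s})+\nu_s.$$
Given $\mathcal F_{s-1}$, the vector $\nu_s$ has mean zero and covariance at most $5\tau^2\mathrm{Id}$. For $i<I$ this follows from $\tau_{i+1}=2\tau$. For $i=I$ it follows from $B\le2\tau_I$.

Let $w_{k,s}$ be the weight before round $s$. Projection onto $[0,2]$ is nonexpansive, so
$$(w_{k,s+1}-w_k^*)^2\le(w_{k,s}-w_k^*)^2-2\gamma(w_{k,s}-w_k^*)\langle r_s,h_s(X_k)\rangle+\gamma^2\langle r_s,h_s(X_k)\rangle^2.$$
Sum over $s$ and $k$, and divide by $2\gamma m$:
$$\langle y_i-y_{i+1},y_i-y^*\rangle\le P(w^*)+\frac{\gamma}{2m}\sum_{s,k}\langle r_s,h_s(X_k)\rangle^2+\sum_s\langle\nu_s,y_s^*-y_{i,s}\rangle.\tag{10}$$
By (7) and $\gamma\tau^2=1/m$, the middle term on the right has expectation at most
$$\frac{\gamma B^2}{2}\mathbb E\|y_i-y_{i+1}\|^2+\frac{5RU}{m}\le\frac12\mathbb E\|y_i-y_{i+1}\|^2+10U.$$

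For the last term, let $S_k=\sum_s\langle\nu_s,h_s(X_k)\rangle$. That term equals
$$\frac1m\sum_k(w_k^*-1)S_k+\frac1m\sum_{s,k}(1-w_{k,s})\langle\nu_s,h_s(X_k)\rangle.$$
The second sum has mean zero. By Young's inequality, the first is at most $P(w^*)+\frac{\gamma}{2m}\sum_kS_k^2$. Orthogonality of martingale increments and (7) give $\mathbb ES_k^2\le10\tau^2RU$. So the last term of (10) has expectation at most $\mathbb EP(w^*)+10U$.

Combine these bounds with the identity
$$2\langle y_i-y_{i+1},y_i-y^*\rangle=\|y_i-y_{i+1}\|^2+\|y_i-y^*\|^2-\|y_{i+1}-y^*\|^2.$$
Using (9), we obtain
$$\mathbb E\|y_i-y^*\|^2\le\mathbb E\|y_{i+1}-y^*\|^2+4\mathbb EP(w^*)+40U\le\mathbb E\|y_{i+1}-y^*\|^2+400U.$$
Also $\mathbb E\|y^*-\mu\|^2\le180U$ by (9). Two triangle inequalities now give (4), since $20+2\sqrt{180}<47$.

**Step 4: summing over the pools.** Since $y_{I+1}=\mu$, inequality (4) gives $\|y_1-\mu\|_{L^2}\le47I\sqrt U$. Each answer averages $Q$ rounds. By Jensen's and Minkowski's inequalities, the root mean square error of the answers is at most
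$$47I\sqrt{\frac UR}+\tau_1\sqrt{\frac dQ}\le47I\sqrt{\frac Vm}+\frac{47IB}{m^{3/2}}+\frac{32B\sqrt{IdM}}{m}.$$
The lemma follows because $I\le m$. ∎

### B.3 Proof of Lemma 8

**Parameter bounds.** We have $K_j\le(K-1)/2^j$. By (2),
$$K_j<n,\qquad K_jG_j\le2(K-1)\epsilon\le2n\epsilon^2/\bar\sigma.\tag{11}$$
There are at most $1+\log_2n=O(\ell)$ scales.

Suppose $D<n$. Then $B_j^2\le\lambda G_j$ and $\lambda d\le\lambda D=4n\bar\sigma$. Thus (11) gives $dK_jB_j^2/(n\epsilon^2)\le8n$. It follows that
$$2\le m_j\le25n,\qquad M_j\le m_j\wedge25K_j,\qquad I=O(\ell).\tag{12}$$
Since $K_jm_j\ge n$, we also have $M_j\le2K_jm_j/n$. Hence
$$\frac{V_j}{m_j}\le\epsilon^2,\qquad \frac{B_j^2dM_j}{m_j^2}\le2\epsilon^2.\tag{13}$$

**Moments of the two parts.** Let $t$ have scale $j$, and evaluate $Y_t$ and $h_t$ at an independent sample. Since $\|x_t-x_{t'}\|\le2^j\eta$, Assumption 4 gives $\|Y_t\|\le G_j$ almost surely. In particular, $h_t=\operatorname{clip}(Y_t,\lambda)$ almost surely.

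The vector $Y_t$ is a signed sum of four noise vectors, whose samples are independent of $x_t$ and $x_{t'}$. So $\mathbb E\|Y_t\|^p\le(4\sigma)^p$.

If $D<n$, this gives
$$\mathbb E\|Y_t-h_t\|\le(4\sigma)^p\lambda^{1-p}=4\bar\sigma,$$
$$\mathbb E\|h_t\|^2\le4\sigma G_j\wedge(4\sigma)^p\lambda^{2-p}=4\sigma G_j\wedge\frac{16n\bar\sigma^2}{D}\le V_j,$$
where the last step uses (2). If $D\ge n$, then $h_t=0$ and again $\mathbb E\|Y_t-h_t\|\le4\sigma=4\bar\sigma$.

In both cases $\mathbb E\|Y_t-h_t\|^2\le4G_j\bar\sigma$. The mean squared error of $\hat r_t$ is therefore at most $4G_j\bar\sigma/n_j\le4\epsilon^2$.

**Error at one scale.** For a given tracker, take the seed in Lemma 7 to be all the other randomness of the run. The run accesses that tracker only through its answers, so the lemma applies. Pad the last tracker at each scale with zero queries.

By (12), scale $j$ then has at most $K_j+M_j\le26K_j$ queries. By Lemma 7 and (13), their total expected squared error is $O(K_j\ell^2\epsilon^2)$. Let $\zeta_t$ be the sum of the errors of $\hat h_t$ and $\hat r_t$. Cauchy–Schwarz gives
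$$\sum_{t\text{ of scale }j}\mathbb E\|\zeta_t\|=O(K_j\ell\epsilon).$$

**Summing the scales.** Since $\Gamma_t(\Xi_t)+\int Y_t\,d\mathcal D=\nabla F(x_t)-\nabla F(x_{t'})$,
$$v_t-\nabla F(x_t)=v_{t'}-\nabla F(x_{t'})+\zeta_t.$$
Unroll this recursion. An error $\zeta_u$ of scale $j$ appears only at times $u\le t<u+2^j$. Fact 1 and $2^jK_j\le K$ therefore give
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|v_t-\nabla F(x_t)\|\le3\sigma N^{-\theta}+\sum_j\frac{2^j}{K}O(K_j\ell\epsilon)=3\sigma N^{-\theta}+O(\ell^2\epsilon).$$
∎

### B.4 Proof of Lemma 9

At scale $j$, the samples $\Xi_t$ and the remainder batches number $K_j(1+n_j)\le4n$, by (11).

If $D<n$, this scale has at most $n/m_j+1$ trackers. Each draws at most $(I+2)m_j$ samples. By (12), they draw $O(n\ell)$ samples in total.

One run thus draws $N+O(n\ell^2)=O(N)$ samples. The runs and the selection together draw $O(k_\delta N)$ samples, which fixes $C_0$.

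Within a run, samples outside the pools are evaluated at most twice. At scale $j$, the pools need $2IK_jm_j$ gradient evaluations, because the values of a query are computed once for all its rounds. Using $K_jG_j\le2K\epsilon$,
$$K_jm_j\le2n+\frac{4\sigma K_jG_j}{\epsilon^2}+\frac{d(K_jG_j)^2}{n\epsilon^2}\le2n+\frac{8K\sigma}{\epsilon}+\frac{4K^2d}{n}.$$
Sum over scales and runs, and add $O(k_\delta^2N)=O(k_\delta T)$ evaluations for the selection.

Finally, a tracker performs at most $2m_j$ rounds, each with $O(Im_jd)$ arithmetic operations. ∎

## Appendix C. Proofs for Section 3.3

### C.1 Proof of Theorem 3

For both choices of $D$, the inequality $n\ge N/\ell^2$ gives
$$\bar\sigma\le\sigma\ell N^{-(1-b)\theta}.$$
Suppose $b<1$. Because $b>0$ and $\theta<1/2$, for large $N$ we have $D<n$ and
$$\bar\sigma/\sqrt D\le\sigma\ell N^{-\theta-b(1/2-\theta)}\le\epsilon.$$
The parameters are therefore admissible. For $b=1$, admissibility is immediate.

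Take $g=2C_1\sigma N^{-\theta}$, which meets the first condition of Lemma 10. For the second condition, we have
$$K\epsilon\ge n\epsilon\wedge\frac{n\epsilon^2}{\bar\sigma}\ge\sigma\ell^{-7}N^{1-\theta-b\theta},\qquad 16L\Lambda(g)\le16LA\sigma^{-a}N^{a\theta}.$$
The hypothesis $a+b<1/(p-1)$ is equivalent to $1-\theta-b\theta>a\theta$. So $K\epsilon\ge16L\Lambda(g)$ once $N$ exceeds a threshold depending only on $p,a,b$ and $LA/\sigma^{1+a}$.

Lemma 10 gives $\|\nabla F(\hat x)\|\le6C_1\sigma N^{-\theta}$, and Lemma 9 bounds the number of samples. Since $N\ge T/(2C_0k_\delta)$ and $\theta\le1/2$, the stated constant is absolute. ∎

### C.2 Proof of Proposition 4

**Part 1.** Cover the compact sublevel set by finitely many neighborhoods from Lemma 11, with centers $z_i$ and functions $\psi_i$. Extend each $\psi_i$ by zero. For $c\le F(x_0)$ different from all $F(z_i)$,
$$\frac1{\chi(c)}\le\sum_i\psi_i(|c-F(z_i)|).$$
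The right side is integrable, so $\Lambda$ is bounded.

For the other two parts, let $\omega(r)\le\Delta$ be the Lebesgue measure of $\{c\in[F_*,F(x_0)]:\chi(c)<r\}$. Tonelli's theorem gives
$$\Lambda(g)=\int_g^\infty\frac{\omega(r)}{r^2}\,dr.\tag{14}$$

**Part 2.** Apply Lemma 12 on a ball containing the sublevel set, with $\rho=r^{q/(q-1)}$. For $r\le1$,
$$\omega(r)\le2C_Fr^{1-\frac{d-1}{q-1}}\le2C_Fr^{1-a}.$$
By (14), $\Lambda(g)\le(2C_F/a+\Delta)g^{-a}$ for $g\le1$. For $g>1$, use $\Lambda(g)\le\Delta/g$.

**Part 3.** Write $F_\beta=F+\langle\beta,\cdot\rangle$, and restrict $\beta$ to a fixed ball. By superlinear growth, all sets $\{F_\beta\le F_\beta(x_0)\}$ lie in one bounded set. For $r\le1$, cover that set by at most $C'r^{-d}$ balls of radius $r$.

Suppose one of these balls, with center $z$, contains a point where $\|\nabla F_\beta\|<r$. Then $\|\nabla F(z)+\beta\|\le(L+1)r$, and $F_\beta$ varies by at most $2(2L+1)r^2$ on the ball. Thus
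$$\omega_\beta(r)\le2(2L+1)r^2\sum_z\mathbf 1\{\|\nabla F(z)+\beta\|\le(L+1)r\}.$$
The integral of the right side over $\beta$ is at most $C''r^2$, with $C''$ independent of $r$.

It follows that $\sum_{i\ge0}2^i\omega_\beta(2^{-i})$ is finite for almost every $\beta$ in the fixed ball. This sum bounds $\int_0^1\omega_\beta(r)r^{-2}dr$, so (14) shows that the descent length of $F_\beta$ is bounded. Exhausting $\mathbb R^d$ by countably many balls completes the proof. ∎

### C.3 Proof of Proposition 5

Set
$$\rho=\frac{\log(1/(4\delta))}{2T}\le\frac12,\qquad \mu=\frac\sigma2\rho^\theta.$$
Take $x_0=0$ and $f(x,\Xi)=\frac L2\|x\|^2+\Xi x^{(1)}$, where $x^{(1)}$ is the first coordinate. Under $\mathcal D_\pm$, let $\Xi=\pm\mu/\rho$ with probability $\rho$, and $\Xi=0$ otherwise. The noise has $L^p$ norm at most $2\mu\rho^{-\theta}=\sigma$, so Assumptions 1–4 hold.

Under either law, all $T$ samples vanish with probability $(1-\rho)^T\ge e^{-2\rho T}=4\delta$. On this event the estimator has the same distribution in both problems. The two gradients differ by $2\mu$ at every point, so every point has gradient norm at least $\mu$ in one of them. For one sign, therefore, $\|\nabla F(\hat x)\|\ge\mu$ with probability at least $2\delta$.

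For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac14\log(2/\delta)$. Hence $\mu\ge\frac\sigma6(\log(2/\delta)/T)^\theta$.

Finally, $\Delta=\mu^2/(2L)$ and $\chi(c)=\sqrt{2L(c-F_*)}$, so
$$\Lambda(g)\le\frac\mu L\wedge\frac{\mu^2}{Lg}\le\frac{\mu^{1+a}}{L}g^{-a}.$$
This is at most $Ag^{-a}$ once $T/\log(2/\delta)$ is large enough. ∎
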